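# Sleep–Scheduling for a Single Markov Intruder is PSPACE-Hard to Approximate within a Small Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a wireless sensor network that tracks one intruder moving according to a known Markov chain. Sensors sleep on timers and cannot be woken externally. Prashanth, Chatterjee and Bhatnagar proposed Q-learning algorithms with function approximation for this problem. We ask how close to optimal any such method can be.

For every fixed rational energy cost $c\in(0,1)$, we show that there is a constant $\varepsilon>0$ for which two cases are PSPACE-hard to distinguish. In the first, some policy has long-run average cost at most $1-\varepsilon$. In the second, it is optimal to switch the whole network off, at cost $1$. The transition matrix is part of the input. The bound is tight in terms of complexity, since polynomial space suffices for any inverse-polynomial accuracy.

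It follows that, unless PSPACE = MA, there are networks where an optimal policy saves a constant but every controller with polynomial memory and polynomial computation per step saves almost nothing. This holds for any features and any amount of training. In contrast, if sensors can be woken externally, near-optimal policies of polynomial size always exist.

## 1 Introduction

A wireless sensor network saves energy by letting its sensors sleep, and pays for this by sometimes missing the object it tracks. Fuemmeler and Veeravalli [2] modelled this tradeoff as a partially observable Markov decision process (POMDP). There are $N$ cells with one sensor each. A central controller sets a timer whenever a sensor goes to sleep, and the sensor is unreachable until the timer expires. Each awake sensor costs $c$ per step, and each miss costs $1$.

Prashanth, Chatterjee and Bhatnagar [1] studied the average and discounted cost versions. They handle the large state space with linear function approximation and analyse the convergence of a two-timescale Q-learning scheme. Their convergence statement does not compare the learned policy with an optimal one. One might hope to obtain such a comparison from better features or a richer approximator. The model looks favourable, because the controller cannot influence the intruder, the sensors are noiseless, and every detection reveals the intruder's whole state.

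We show that, for general mobility models, this hope fails under standard complexity assumptions. Our contributions are as follows.

**(i)** For every fixed rational $c\in(0,1)$, including the value $0.1$ used in [1], it is PSPACE-hard to tell whether the optimal average cost is $1$ or at most $1-\varepsilon$ (Theorem 1). So, unless P = PSPACE, the cost has no polynomial-time approximation scheme, and the saving over a switched-off network cannot be approximated within any factor.

**(ii)** The optimal cost can be approximated in polynomial space. With a waking channel, the approximation problem is in NP and a polynomial-size table is near-optimal (Theorem 2).

**(iii)** Unless PSPACE = MA, controllers of polynomial size cannot always achieve even an inverse-polynomial saving when a constant saving is available (Theorem 3).

**(iv)** Constant-error hardness extends to the normalized discounted cost with discount factor $1-1/N^2$ (Corollary 1).

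The constant $\varepsilon$ is small and we do not optimize it. The hard mobility models are specially constructed, and we make no claim about nearest-neighbour motion on a grid.

Section 2 reviews related work and Section 3 gives the model. Section 4 states the average cost results, and Section 5 constructs the hard networks. Sections 6 and 7 treat function approximation and discounting, and Section 8 concludes. The detailed analysis of the construction is in the appendix.

## 2 Related Work

The $Q_{MDP}$ policies of [2,3] assume that the intruder will be observed after each decision. In the present model, this assumption splits the problem into $N$ single-sensor problems. The variant with a waking channel is treated by point-based methods in [4] and by tree search in [5]. In this literature, intractability is attributed to the size of the state and action spaces. We know of no earlier complexity lower bound for the timer model.

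General finite-horizon POMDPs are PSPACE-complete [6] and hard to approximate [7]. Hardness is also known for several pure observation problems, including constrained search [8], observation selection in graphical models [9], and monitoring of labelled Markov chains [10]. Allender et al. [11] showed, under complexity assumptions, that some factored MDPs have no good policies of small circuit size.

Our results relate to these as follows.

**(i)** The reductions in [6,7,11] choose the rewards and let actions drive the dynamics. Those in [8,9,10] use constraints on the searcher or a richer hidden structure. Here the actions, observations and costs are prescribed, and only an uncontrolled $N\times N$ matrix can be chosen.

**(ii)** We start from the characterization of PSPACE by Condon, Feigenbaum, Lund and Shor [12]. It was used for a similar purpose in online matching by Papadimitriou, Pollner, Saberi and Wajc [13]. Our encoding of constraints by conflicts follows the idea of [14]. The new part is the realization of such a game by sleep timers.

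**(iii)** The idea of turning a compact policy into an Arthur–Merlin witness appears in [11]. We apply it to average cost and to controllers that keep learning.

## 3 POMDP Formulation

The intruder's cell $l_t\in\{1,\dots,N\}$ is a Markov chain. Its transition matrix $P$ is irreducible and aperiodic, has rational entries, and is given explicitly. Sensor $i$ has residual sleep time $r_t(i)$ and is awake when $r_t(i)=0$. As in [1],

$$
r_{t+1}(i)=\begin{cases} r_t(i)-1,& r_t(i)>0,\\ a_t(i),& r_t(i)=0,\end{cases}
$$

where the controller chooses $a_t(i)\in\{0,1,\dots,\infty\}$.

We call each step at which a sensor is awake a *wake* of that sensor. A wake of sensor $i$ at time $t$ is a *hit* if $l_t=i$. The controller observes hits and nothing else about the intruder. A policy chooses $a_t$, possibly at random, from all observations up to and including time $t$. All sensors are awake at time $0$, and $l_0$ is arbitrary.

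The single-stage cost is

$$
g_t=c\,\bigl|\{i:r_t(i)=0\}\bigr|+\mathbf 1\{r_t(l_t)>0\}.
$$

We work with the *gain* $S_T=\sum_{t=1}^T(1-g_t)$. It is a sum over wakes, in which a hit contributes $1-c$ and any other wake contributes $-c$.

We will use the following *restart property*. Given the whole history up to time $s$, the rest of a run can be reproduced by a policy that starts from $l_s$ with all sensors awake. That policy begins by giving the timers their existing values.

## 4 Average Cost Setting

Define

$$
J(\pi)=1-\liminf_{T\to\infty}\frac{E[S_T]}{T},\qquad J^*=\inf_\pi J(\pi).
$$

Switching all sensors off gives $J=1$. Our main result is the following.

**Theorem 1.** *For every rational $c\in(0,1)$ there is $\varepsilon>0$ such that it is PSPACE-hard, given $P$, to distinguish $J^*\le 1-\varepsilon$ from $J^*=1$.*

We first give the matching upper bound. In the model with a *waking channel*, the controller freely chooses at time $t$ the set of sensors that are awake at time $t+1$.

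**Theorem 2.** *Let $1/\xi$ be a positive integer given in unary.*

*(a) $J^*$ can be computed to within $\xi$ in polynomial space.*

*(b) With a waking channel, some $\xi$-optimal policy is described by a table of $O(N^4/\xi^2)$ bits. For a given rational $\theta$, distinguishing optimal cost at most $\theta$ from optimal cost at least $\theta+2\xi$ is in NP.*

*Proof.* Put $H=N/\xi$. Let $V(i)$ be the maximum of $E[S_H]$ when $l_0=i$. Let $v=\sum_i\nu_iV(i)/H$, where $\nu$ is the stationary distribution of $P$. In both models,

$$
v-\xi\le 1-J^*\le v. \tag{1}
$$

For the upper bound, the restart property bounds the conditional expected gain in $(jH,(j+1)H]$ by $V(l_{jH})$. For the lower bound, use an optimal $H$-step policy in each such block, and also wake all sensors at multiples of $H$. This adds a cost of at most $cN$ per block.

For (a), compute $V(i)$ by depth-first recursion over actions and observations, as in [6]. Sleep times above $H$ are unnecessary. Each of the $H$ levels stores a timer vector and an unnormalized belief, both of polynomial bit length.

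For (b), the past is irrelevant after a hit, and between hits a deterministic policy follows a fixed list of sets. So an optimal $H$-step policy is a table of awake sets, indexed by the cell of the last hit, its time, and the current time. The table has $O(N^2H^2)$ bits, and backward induction evaluates it in polynomial time. Both claims now follow from (1). ∎

The proof also shows that $J^*$ does not depend on $l_0$ and is unchanged if infinite sleep times are forbidden.

## 5 Average Cost Lower Bound

### 5.1 A game against nature

A *game* has bits $z_1,\dots,z_n$, which are set in this order. Each is either a *coin*, set uniformly at random, or a *chosen bit*, set by a player who sees the earlier bits. There are $Q$ constraints, each a predicate on $q$ distinct bits. Let $\mathrm{val}$ be the largest expected number of satisfied constraints.

**Fact (Condon, Feigenbaum, Lund and Shor [12]).** *For some constant $q$, it is PSPACE-hard to distinguish games with $\mathrm{val}\ge 2Q/3$ from games with $\mathrm{val}\le Q/3$.*

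This is their theorem $\mathrm{PSPACE}=\mathrm{RPCDS}(\log n,1)$, with one constraint for each outcome of the verifier's coins. We may assume that bit $i$ occurs in $d_i\ge1$ constraints. Put $D_i=2^qd_i$ and $D_*=\sum_iD_i$.

We rewrite the game as a quadratic one on a directed graph, whose vertices we call *gates*.

- For each bit $i$ and each $b\in\{0,1\}$, there is a *literal gate* $(i,b)$ of weight $D_i$ and round $i$.
- For each constraint $\phi$ and each satisfying assignment $\alpha$ of its bits, there is a *test gate* $(\phi,\alpha)$ of weight $1$ and round $n+1$.
- There is an arc $(\phi,\alpha)\to(i,1-\alpha_i)$ for each bit $i$ of $\phi$, and an arc $(i,0)\to(i,1)$ for each chosen bit $i$.

Write $D_u$ for the weight of gate $u$, and $D=\sum_uD_u$. Then $Q\le 2D_*\le D=O(Q)$. Every gate has out-degree at most $q$, and $I_v:=\sum_{u\to v}D_u\le2D_v$.

Let $w_u=0$ for the literal gates of coins, and $w_u=D_u$ for all other gates. For independent fair bits $y=(y_1,\dots,y_{n+1})$ and numbers $X_u\in[0,1]$, define

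$$
F(X,y)=\sum_uw_uX_u+\sum_{i\text{ coin}}D_iX_{(i,y_i)}-\sum_{u\to v}D_uX_uX_v .
$$

Call $X$ *adapted* if, for each gate $u$ of round $i$, $X_u$ is a function of $y_1,\dots,y_i$.

**Lemma 1.** *The maximum of $E[F(X,y)]$ over adapted $X$ is $D_*+\mathrm{val}$. It is attained by a $\{0,1\}$-valued $X$.*

### 5.2 Need for an indirect encoding

The intruder has only $N$ states, so it cannot remember an assignment. We store the assignment in the timers instead. Each gate becomes a group of sensors, and $X_u$ is the fraction of the group whose timers are set to expire when the assignment is checked.

The gain is a sum over sensors, so the products $X_uX_v$ must come from the value of information. We arrange that the first sighting of the intruder on a rare excursion has a fixed large value, while a second sighting adds almost nothing. Finally, collecting this value requires a fixed investment of energy. We tune the investment to pay off when $\mathrm{val}\ge 2Q/3$, but not when $\mathrm{val}\le Q/3$.

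### 5.3 Network structure

We describe the chain on *nodes*. A node of width $K$ consists of $K$ cells. At every step, the intruder's cell is drawn afresh and uniformly from its current node. The only exception is the den, described below. The parameters $\eta,k,m,K,L_0,L,W,\rho,\mu_0$ are fixed in Section 5.4.

The intruder repeats *episodes* of the form

$$
\text{waiting node}\ \to\ \text{loop}\ \to\ \text{exit route}\ \to\ \text{corridor}\ \to\ \text{den}.
$$

**Waiting node.** At each step the intruder leaves this node with probability $1/L_0$. It then enters position $1$ of the loop.

**Loop.** The loop has $\ell=2n+5$ positions, visited cyclically. For $i\le n+1$, positions $2i-1$ and $2i$ have two nodes each, labelled by a bit. This bit $y_i$ is drawn uniformly on entering position $2i-1$ and is kept at position $2i$. The last three positions have one node each.

A pass around the loop is a *cycle*, and its steps are *slots* $1,\dots,\ell$. A gate $u$ of round $i$ has *commit slot* $2i$. Its *read slot* $t_u$ is $2n+3$ for a test gate and $2n+4+b$ for a literal gate $(i,b)$.

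**Exit routes.** Each gate is a node. The intruder *exits at slot $t$* if that is its first step outside the loop, and we continue to count slots after the exit. The routes and their *masses* are as follows. Paths of *delay nodes* provide the stated arrival times.

| Route | Exit slot | Destination | Mass |
|---|---|---|---|
| Commit, for each gate $u$ of round $i$ | $2i$ | $u$, at slot $2i$ | $2D_u$ |
| Coin, for each coin $i$ | $2i+1$ | $(i,y_i)$, at its read slot | $\eta D_i$ |
| Read, for each gate $u$ | $2n+3$ | $u$, at its read slot | $\beta_u=D_u+\eta(w_u-I_u)$ |
| Direct | $2n+4$ | the corridor, at once | $\mu_0$ |

From a gate $u$, the intruder follows each arc $u\to v$ with probability $\eta$. It then reaches $v$ after $t_v-t_u\in\{1,2\}$ steps, using a delay node if necessary. With the remaining probability it enters the corridor.

Thus coin and read routes visit gates only at their read slots. Every route enters the corridor at most $\ell$ steps after the exit.

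**Corridor and den.** The corridor is a path of $L$ nodes leading to the den. The den has $m$ cells. The intruder picks one uniformly and *stays in that cell* for a geometric time $Z\ge1$ of mean $W$. It then moves to the waiting node, which starts a new episode.

**Shadow.** There is a second copy of all delay nodes, gates, corridor nodes and the den, with the same transitions between nodes. We call it the *shadow* and call the original *real*. In the shadow den, the cell is redrawn at every step. Unless we say otherwise, "gate" and "den" refer to the real copy.

**Exit probabilities.** Given that a cycle starts, and given its bits $y$, each route is taken in the real copy with probability $\rho$ times its mass. Each route except the direct one is taken in the shadow with twice that probability.

To obtain the transition probabilities, divide by the probability of no earlier exit in the cycle. That probability does not depend on $y$, so this defines a Markov chain.

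**Widths.** Loop nodes have width $\lceil1/c\rceil$, and gate $u$ has width $kD_u$. The waiting node, delay nodes, corridor nodes and all shadow nodes have width $K$. We call these last nodes, and their sensors, *wide*.

### 5.4 Parameter selection

Let $1/\eta$ be a sufficiently large integer depending only on $c$ and $q$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $c$ and $q$, and never on $\eta$ or the game.

Let $\mu_1$ be the total mass of the commit, coin and read routes. Set

$$
\mu_0=3\mu_1-2D-\eta(2D_*+Q),\qquad \mu=\mu_0+3\mu_1. \tag{2}
$$

For small $\eta$ every $\beta_u$ is positive, so $\mu_1\ge2D$ and $\mu_0>0$. Also $\mu=\Theta(Q)$.

Put $k=\ell^2/\eta^2$, and let $N_0$ be the number of loop and gate cells. Set

$$
R=\frac{N_0}{\eta^6},\qquad m=\frac{kQR}{\eta^2},\qquad L_0=\frac m{\eta^2},\qquad L=\frac m{\eta^4},
$$

$$
W=\frac{c(3m-1)}{1-c},\qquad K=2m+\lceil1/c\rceil,\qquad \rho=\frac k{2m}.
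$$

The probability of an exit in a given cycle is $\delta=\rho\mu$. The definitions give

$$
m\delta=\frac{k\mu}2,\qquad R\delta=O(\eta^2),\qquad \frac{\ell^2}{\delta}=O(\eta^2m),\qquad 2\ell\le W\le \frac{L_0}8. \tag{3}
$$

Hence the mean length of an episode is $\Lambda=L(1+O(\eta^2))$. From any cell, the expected time until the next episode starts is at most $2L\le N$.

The matrix $P$ is rational and can be computed in polynomial time. It is irreducible, and the waiting node makes it aperiodic.

### 5.5 Analysis of the construction

Call an exit *flagged* if it takes the direct route, or if the intruder is hit at a gate on its way to the corridor. The analysis has three steps.

- Waking all den sensors at the right time gains about $2cm$ after a real exit and loses $cm$ after a shadow exit. Shadow routes are twice as likely, so guessing is unprofitable. A flag is therefore worth $2cm$.
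- Flagging one unit of mass is then worth $2cm\rho=ck$, which is the cost of $k$ wakes. The leading terms cancel, and the terms of order $\eta$ reproduce $F$.
- The den sensors must first wake to learn the right time, at a cost of $cm$ per episode. By (2), the break-even point is $\mathrm{val}=Q/2+O(\eta Q)$.

The precise statements are as follows. They hold for every $l_0$ and are proved in the appendix.

**Proposition 1.** *If $\mathrm{val}\le Q/3$, then $E[S_T]\le N$ for every policy and every $T$.*

**Proposition 2.** *There is $\varepsilon=\Theta(\eta^5)$, independent of the game, with the following property. If $\mathrm{val}\ge2Q/3$, then some policy has $E[S_T]\ge\varepsilon T-O(N)$ for every $T$.*

These give $J^*=1$ and $J^*\le1-\varepsilon$, respectively. Together with the Fact, they prove Theorem 1.

## 6 Limits of Function Approximation

Theorem 1 does not by itself exclude a compact policy that takes a long time to learn. We now address this possibility.

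A *controller of size $s$* keeps at most $s$ bits of memory. At time $t$, it applies a Boolean circuit with at most $s$ gates to its memory, the timers, its observation and fresh random bits. The circuit outputs the new memory and the sleep times, each written with at most $s$ bits. The circuits may depend arbitrarily on $P$ and on $t$.

Controllers of polynomial size include finite-precision implementations of the algorithms in [1]. They also include those algorithms with any other features or approximator, provided that storage and work per step remain polynomial in $N$.

**Theorem 3.** *Fix $c$ and $\varepsilon$ as in Theorem 1, and suppose that $\mathrm{PSPACE}\ne\mathrm{MA}$. For every polynomial $p$ with positive integer coefficients, there are infinitely many networks with $J^*\le1-\varepsilon$ on which every controller of size $p(N)$ has $J\ge1-1/p(N)$.*

Here MA is the class of languages with polynomial-size witnesses that can be checked in randomized polynomial time. Its equality with PSPACE would collapse the polynomial hierarchy.

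*Proof.* Suppose that the conclusion fails for some $p$. We give an MA protocol for the problem in the Fact. The verifier builds $P$ and accepts at once if $P$ is one of the finitely many exceptional networks.

Otherwise, if $\mathrm{val}\ge2Q/3$, some controller of size $p(N)$ has $J<1-1/p(N)$. Put $H=3Np(N)$. Some block of $H$ consecutive steps then has expected gain greater than $3N$. The same holds conditionally on some configuration of the memory, the timers and the intruder's cell just before the block.

The witness consists of this configuration and the $H$ circuits of the block. If $\mathrm{val}\le Q/3$, every such witness has expected gain at most $N$, by Proposition 1 and the restart property. The gain of a block has absolute value at most $NH$. Polynomially many simulations therefore distinguish the two cases, and $\mathrm{PSPACE}\subseteq\mathrm{MA}$. ∎

Some complexity assumption is needed for these networks. If PSPACE had polynomial-size circuits, the policy in the proof of Theorem 2(a) would be a polynomial-size controller for them.

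## 7 Discounted Cost Setting

The normalized discounted cost of a policy is $(1-\gamma)E\sum_{t\ge0}\gamma^tg_t$.

**Corollary 1.** *For every fixed rational $c\in(0,1)$ and for $\gamma=1-1/N^2$, it is PSPACE-hard to approximate the optimal normalized discounted cost within some constant additive error.*

*Proof.* We have $\sum_{t\ge1}\gamma^t(1-g_t)=(1-\gamma)\sum_{T\ge1}\gamma^TS_T$. Time $0$ contributes $O(1/N)$ to the normalized cost. So the optimum is at least $1-O(1/N)$ in the case of Proposition 1, and at most $1-\varepsilon+O(1/N)$ in the case of Proposition 2. Since $N\ge L\ge\eta^{-14}$, the gap is at least $\varepsilon/2$ for small $\eta$. ∎

## 8 Conclusions and Future Work

Approximating the optimal average cost of sleep-scheduling within a small constant is PSPACE-complete, even with one intruder, noiseless sensors and a known mobility model. Unless PSPACE = MA, no polynomial-size architecture can turn a convergence guarantee like that of [1] into near-optimality for all mobility models. The obstacle to compact policies comes from the timers, since a waking channel removes it.

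Two questions remain open here. One is whether hardness persists for local motion on a planar grid, where wide nodes are unavailable. The other is how large the constant $\varepsilon$ can be made.

## Appendix A: Analysis of the hard networks

### A.1 The quadratic game

*Proof of Lemma 1.* Take a strategy for the game, with $z_i=y_i$ for each coin. Set $X_{(i,b)}=\mathbf 1\{z_i=b\}$, and set $X_{(\phi,\alpha)}=1$ exactly when $\alpha$ agrees with $z$. Then $X$ is adapted, and $F$ equals $D_*$ plus the number of satisfied constraints.

Conversely, let $X$ be adapted. Since $F$ is multilinear, rounding the $X_u$ with independent uniform thresholds preserves $E[F]$. By fixing the thresholds, we may assume that $X$ is $\{0,1\}$-valued.

At most $D_i$ arcs from test gates enter a literal gate of bit $i$. Hence none of the following changes decreases $F$, and all preserve adaptedness.

- For a coin $i$, set $X_{(i,y_i)}=1$ and $X_{(i,1-y_i)}=0$.
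- For a chosen bit with both literals equal to $0$, raise one of them.
- For a chosen bit with both literals equal to $1$, lower one of them. The loss of $D_i$ is recovered from the arc between them.

The literals now encode an assignment $z$. A test gate $(\phi,\alpha)$ and its outgoing arcs contribute at most $1$ if $\alpha$ agrees with $z$, and at most $0$ otherwise. The assignment $z$ is produced by a legal strategy, for which the non-coin bits of $y$ are private randomness. Thus $E[F]\le D_*+\mathrm{val}$. ∎

Suppose that each gate $v$ on the intruder's path detects it independently with probability $X_v$. Let $h_u$ be the probability of at least one detection before the corridor, starting from gate $u$. The detected mass on the read and coin routes is

$$
M(X,y)=\sum_u\beta_uh_u+\eta\sum_{i\text{ coin}}D_iX_{(i,y_i)}.
$$

Here we use that literal gates of coins have no outgoing arcs.

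**Lemma 2.** *Uniformly in $X$ and $y$,*

$$
\mu_0+D+M(X,y)-\sum_uD_uX_u=\frac\mu2+\eta\Bigl(F(X,y)-D_*-\frac Q2\Bigr)+O(\eta^2Q).
$$

*Proof.* We have $h_u=X_u+\eta(1-X_u)\sum_{v:u\to v}h_v$, and in particular $h_v=X_v+O(\eta)$. Therefore

$$
\beta_uh_u=D_uX_u+\eta(w_u-I_u)X_u+\eta D_u(1-X_u)\sum_{v:u\to v}X_v+O(\eta^2D_u).
$$

Sum over $u$ and use $\sum_{u\to v}D_uX_v=\sum_vI_vX_v$. This gives $M=\sum_uD_uX_u+\eta F+O(\eta^2Q)$. Finally, (2) gives $\mu_0+D=\mu/2-\eta(D_*+Q/2)$. ∎

### A.2 Proof of Proposition 1

By conditioning on its random choices, we may assume that the policy is deterministic. We may also cancel all wakes after time $T$.

Fix an episode, and condition on its starting time and on the earlier history. We will show that its expected gain is nonpositive. Let $s_j$ be the time at which cycle $j$ of the episode starts, and let $j^*$ be the last cycle. Let $\mathcal F_j$ be the event that cycle $j$ has a flagged exit. Let $Y_j$ count the wakes of gate sensors during cycle $j$ before any exit.

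For a den sensor $x$, let $\sigma_x$ be its first wake at or after the start of the episode. This time is fixed by the conditioning. Put

$$
m_j=|\{x:\sigma_x\le s_j+L\}|,
$$

which is determined when cycle $j$ starts.

**Lemma 3.** *For some $\kappa=O(\eta^2)$, the expected gain of the episode is at most*

$$
c\,E\sum_{j\le j^*}\Bigl[m_j\bigl(2\cdot\mathbf 1_{\mathcal F_j}-(1-\kappa)\mathbf 1\{j=j^*\}\bigr)-(1-\kappa)Y_j\Bigr]. \tag{4}
$$

*Proof.* **Sensors outside the den.** A wake at time $t$ is decided before time $t$. Outside the den, the intruder's cell is uniform in its current node, given the past and that node. This has three consequences.

- Loop sensors have nonpositive expected gain.
- Gate sensors have expected gain at most $-(c-1/k)E\sum_jY_j$, where $1/k\le\eta^2$.
- Let $U$ count the hits by wide sensors in the episode. These sensors wake at least $K\,E[U]$ times in expectation. Their expected gain is therefore at most $(1-cK)E[U]\le-2cm\,E[U]$.

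For the den sensors, let $\tau$ be the exit time, and let $\tau'$ be the time of entry into the real or shadow den. Then

$$
s_{j^*}+L<\tau'\le s_{j^*}+L+2\ell,
$$

and the last step of the episode is $\tau'+Z-1$. Call a den sensor $x$ *early* if $\sigma_x\le s_{j^*}+L$. Call it *late* if it is not early but wakes during the episode. There are $m_{j^*}$ early sensors.

**Late sensors.** The gain of a late sensor $x$ is at most the time $Z_x$ that the intruder spends in cell $x$. Let $G$ be the time spent in the waiting node. Condition on the sequence of cells visited in the rest of the episode, which is independent of $G$.

If $\sigma_x$ is finite, there is an integer $g$ such that $x$ is early exactly when $G\ge g$. It can be late only when $g-Z-2\ell\le G<g$. For all integers $g$ and $b\ge0$, the geometric law gives

$$
\Pr(g-b\le G<g)\le\bigl((1-1/L_0)^{-b}-1\bigr)\Pr(G\ge g).
$$

The pair $(Z,Z_x)$ is independent of $(G,j^*)$, and $E[Z_x\mid Z]\le Z/m$. Hence

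$$
E[Z_x\mathbf 1\{x\text{ late}\}]\le\frac{\Pr(x\text{ early})}{m}\,E\bigl[Z\bigl(e^{2(Z+2\ell)/L_0}-1\bigr)\bigr].
$$

By (3) and the inequality $e^s-1\le se^s$, the last expectation is at most

$$
\frac2{L_0}E\bigl[Z(Z+W)e^{(Z+W)/(4W)}\bigr]=O(W^2/L_0)=O(\eta^2m).
$$

So the late sensors together have expected gain at most $O(\eta^2)E[m_{j^*}]$.

**Early sensors.** An early sensor $x$ gains at most $-c$ before $\tau'$, because it wakes at least once and cannot hit. Let $\sigma_x'$ be its first wake at or after $\tau'$. This time is determined by the history before $\tau'$. Given that history, the episode is still running at time $\sigma_x'$ with probability

$$
\lambda_x=(1-1/W)^{\sigma_x'-\tau'}.
$$

If it is still running, the remaining stay has mean $W$.

After a real exit, the conditional expected gain of $x$ from $\tau'$ to the end of the episode is therefore at most

$$
\lambda_x\Bigl(\frac{(1-c)W}{m}-c\Bigl(1-\frac1m\Bigr)\Bigr)=2c\lambda_x .
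$$

After a shadow exit it is at most $-c\lambda_x$. Write both bounds as $c\chi\lambda_x$, where $\chi=2$ for a real exit and $\chi=-1$ for a shadow exit.

Now condition only on the history before $\tau$, the route taken, and the sequence of nodes visited in $[\tau,\tau')$, with each node identified with its shadow. This determines which sensors are early. On the direct route, $c\chi\lambda_x\le2c$. On any other route the exit is real with probability $1/3$, so $E[\chi]=0$.

In the latter case, let $\mathcal H$ be the event of a hit in $[\tau,\tau')$. Outside $\mathcal H$ the observations are fixed, so $\lambda_x$ equals a constant $\lambda_x^0\in[0,1]$. Hence

$$
\chi\lambda_x\le\chi\lambda_x^0+2\cdot\mathbf 1_{\mathcal H},\qquad\text{and so}\qquad E[c\chi\lambda_x]\le2c\Pr(\mathcal H).
$$

On $\mathcal H$, either the exit is flagged or $U\ge1$. Removing the conditioning, the early sensors together have expected gain at most

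$$
c\,E\bigl[m_{j^*}(2\cdot\mathbf 1_{\mathcal F_{j^*}}-1)\bigr]+2cm\,E[U].
$$

The last term is cancelled by the wide sensors. Adding all contributions gives (4). ∎

**Lemma 4.** *Suppose that $\mathrm{val}\le Q/3$. Conditionally on the start of cycle $j$ and on the earlier history,*

$$
2m\Pr(\mathcal F_j)-(1-\kappa)m\delta-(1-\kappa)E[Y_j]\le0.
$$

*Proof.* For each slot, draw in advance the index of the cell that the intruder would occupy within its loop node, and fix these indices. Draw $y$ in advance too. The choice of exit route, if any, is independent of these variables.

For each $y$, consider the *reference run* in which the intruder completes the cycle. For a gate $u$ of round $i$, define two fractions of its sensors in this run:

- $B_u$ is the fraction awake at slot $2i$;
- $X_u$ is the fraction that wake at least once in slots $2i+1,\dots,\ell$.

The timers at the end of slot $2i$ determine $X_u$. Therefore **$X$ is adapted**, whatever the policy does later.

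The cycle is completed with probability $1-\delta$, and $\delta,\kappa=O(\eta^2)$. Thus

$$
(1-\kappa)E[Y_j]\ge k\,E\sum_uD_u(B_u+X_u)-O(\eta^2kQ). \tag{5}
$$

A run that exits at slot $t$ agrees with the reference run through slot $t-1$. So each sensor's first wake at or after slot $t$ is the same in both runs.

On the real commit route to $u$, the intruder is hit at $u$ with probability $B_u$. It proceeds to another gate with probability at most $q\eta\le1/2$. This exit is therefore flagged with probability at most $(1+B_u)/2$.

On a real coin or read route, the exit slot $t$ is later than the commit slot of every gate $v$ that is visited. A sensor of $v$ that is awake at slot $t_v$ has its first wake from slot $t$ onwards in $[t,\ell]$. It is thus counted in $X_v$. The intruder's cells in the gates are independent and uniform, so the flagged mass of these routes is at most $M(X,y)$.

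Since $2m\rho=k$, we obtain

$$
2m\Pr(\mathcal F_j)\le k\,E\Bigl[\mu_0+\sum_uD_u(1+B_u)+M(X,y)\Bigr].
$$

Subtract (5), and subtract $(1-\kappa)m\delta=k\mu/2-O(\eta^2kQ)$. By Lemmas 2 and 1, the result is at most

$$
k\eta(\mathrm{val}-Q/2)+O(\eta^2kQ),
$$

which is negative for small $\eta$. ∎

Given the start of cycle $j$ and the earlier history, the expectation of the $j$th term of (4) is an affine function of $m_j\in[0,m]$. It is nonpositive at $m_j=0$, and Lemma 4 shows that it is nonpositive at $m_j=m$. Hence every episode has nonpositive conditional expected gain.

The steps before the first complete episode gain at most $1$ each, and their expected number is at most $2L\le N$. This proves Proposition 1. ∎

### A.3 Proof of Proposition 2

Let $X$ be an optimal $\{0,1\}$-valued solution from Lemma 1. The policy uses periodic wakes and *appointments*, which are extra wakes agreed while the sensor is awake. Each sensor sleeps until its next periodic wake or appointment.

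1. Wide sensors never wake. Loop and gate sensors wake at all multiples of $R$. Den sensors wake at all multiples of $L$.

2. Once a periodic wake finds the intruder in the loop, all loop sensors stay awake up to and including the exit time $\tau$. Every later cycle of that episode is called *attended*. At the first sighting, each gate sensor receives an appointment for its commit slot in the next cycle.

3. At its commit slot in an attended cycle, a sensor of gate $u$ receives new appointments if the intruder is still in the loop. One is for its next commit slot. If $X_u=1$, another is for slot $t_u$ of the current cycle. The controller can evaluate $X_u$ because it has seen the required bits. Existing appointments are kept after an exit.

4. After a flagged exit from an attended cycle, the den sensors receive an appointment for time $\tau+\ell+L$. A sensor that hits at this appointment stays awake until its first miss.

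Rule 4 is feasible. The controller recognizes a direct exit from its slot, so it knows of any flag by the time the intruder enters the corridor. One multiple of $L$ falls while the intruder is in the corridor, and this is before the appointment.

To bound the gain from below, we count only the hits in rule 4. We charge separately for every reason that a sensor is awake.

**Gain from a flag.** The intruder enters the den at most $\ell$ steps before the appointment. It is still there with probability at least $1-\ell/W$. So each use of rule 4 has expected gain at least

$$
-cm+(1-c)(W-\ell)\ge2cm-\ell .
$$

**Gain from an attended cycle.** All real commit exits are flagged. The probability of a flagged exit is therefore at least $\rho\,E[\mu_0+2D+M(X,y)]$. The gate appointments in the cycle have expected cost at most $ck\,E\sum_uD_u(1+X_u)$.

By Lemmas 1 and 2, the expected net gain is at least

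$$
ck\Bigl(\frac\mu2+\eta\Bigl(\mathrm{val}-\frac Q2\Bigr)-O(\eta^2Q)\Bigr)-\ell\delta\ \ge\ cm\delta(1+C\eta),
$$

where $C>0$ depends only on $c$ and $q$. The last step uses $\mathrm{val}\ge2Q/3$, $\mu=\Theta(Q)$ and (3).

**Gain from an episode.** At most $R$ cycles are unattended, so the expected number of attended cycles is at least $1/\delta-R$. Watching the loop has expected cost $O(\ell^2/\delta)$. Gate appointments beyond the last cycle cost at most $cN_0$. Both costs are $O(\eta^2m)$.

Apart from periodic wakes, each episode therefore has conditional expected gain at least

$$
\bar g=cm\bigl(1+C\eta-O(\eta^2)\bigr).
$$

**Gain up to time $T$.** By Wald's identity, the expected number of episodes that start in $[1,T]$ is at least $(T-2L)/\Lambda$. The hits credited to these episodes after time $T$ number at most $2L$ in expectation. The non-periodic wakes of the initial incomplete episode have expected cost $O(m)$.

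Periodic wakes up to time $T$ cost at most

$$
cT\Bigl(\frac mL+\frac{N_0}R\Bigr)=cT\eta^4(1+\eta^2).
$$

Since $\bar g/\Lambda=c\eta^4\bigl(1+C\eta-O(\eta^2)\bigr)$, we conclude that

$$
E[S_T]\ge c\eta^4\bigl(C\eta-O(\eta^2)\bigr)T-O(L).
$$

For small $\eta$, Proposition 2 follows with $\varepsilon=cC\eta^5/2$. ∎

## References

[1] Prashanth L. A., A. Chatterjee and S. Bhatnagar. Two timescale convergent Q-learning for sleep-scheduling in wireless sensor networks. arXiv:1312.7292, 2013.

[2] J. A. Fuemmeler and V. V. Veeravalli. Smart sleeping policies for energy efficient tracking in sensor networks. *IEEE Transactions on Signal Processing*, 56(5), 2008.

[3] J. A. Fuemmeler, G. K. Atia and V. V. Veeravalli. Sensor management for tracking in sensor networks. arXiv:1009.3167, 2010.

[4] G. K. Atia, V. V. Veeravalli and J. A. Fuemmeler. Sensor scheduling for energy-efficient target tracking in sensor networks. arXiv:1009.2997, 2010.

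[5] Raghuram Bharadwaj D., Prabuchandran K. J. and S. Bhatnagar. Novel sensor scheduling scheme for intruder tracking in energy efficient sensor networks. arXiv:1708.08113, 2017.

[6] C. H. Papadimitriou and J. N. Tsitsiklis. The complexity of Markov decision processes. *Mathematics of Operations Research*, 12(3), 1987.

[7] C. Lusena, J. Goldsmith and M. Mundhenk. Nonapproximability results for partially observable Markov decision processes. *Journal of Artificial Intelligence Research*, 14, 2001.

[8] K. E. Trummel and J. R. Weisinger. The complexity of the optimal searcher path problem. *Operations Research*, 34(2), 1986.

[9] A. Krause and C. Guestrin. Optimal value of information in graphical models. *Journal of Artificial Intelligence Research*, 35, 2009.

[10] R. Grigore and S. Kiefer. Selective monitoring. arXiv:1806.06143, 2018.

[11] E. Allender, S. Arora, M. Kearns, C. Moore and A. Russell. A note on the representational incompatibility of function approximation and factored dynamics. *Advances in Neural Information Processing Systems 15*, 2002.

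[12] A. Condon, J. Feigenbaum, C. Lund and P. Shor. Random debaters and the hardness of approximating stochastic functions. *SIAM Journal on Computing*, 26(2), 1997.

[13] C. Papadimitriou, T. Pollner, A. Saberi and D. Wajc. Online stochastic max-weight bipartite matching: beyond prophet inequalities. *ACM Conference on Economics and Computation*, 2021.

[14] U. Feige, S. Goldwasser, L. Lovász, S. Safra and M. Szegedy. Interactive proofs and the hardness of approximating cliques. *Journal of the ACM*, 43(2), 1996.
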